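\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\favg}{f_{\mathrm{avg}}}
\newcommand{\fdev}{f_{\mathrm{dev}}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{A short proof of generalization for \textit{in silico} screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{In silico} screening scores a model on compounds that the model itself has picked. Loukas, Kessel, Gligorijevic and Bonneau bounded the resulting risk for stable learners, both for single compounds and for batches. We give a proof of their theorem that takes about a page. The generalization gap is a product of two martingales, so the product rule and the Azuma--Hoeffding inequality control it for every batch size by the same computation. A two-line estimate then accounts for selection. The argument also yields more than the original statement: the Wasserstein term drops out of the bound, the models need not be Lipschitz, and the loss needs no algebraic structure.
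\end{abstract}

\section{Introduction}

How much machinery does it take to show that a screening model generalizes? Two features seem to put the problem beyond textbook arguments. The model decides which compounds are tested, and it may be judged on the mean label of a batch, in which case its risk is no longer an average of per-example losses.

Loukas et al.~\cite{loukas} proved a bound that accommodates both features. Their analysis combines algorithmic stability, a PAC-Bayesian prior and optimal transport. With $n$ training examples, it treats batches of size $1$ and of size $n$ separately, and it reaches the sizes in between through an identity for losses that factor into affine functions.

We show that stability is the only one of these tools that is needed. Reveal the training examples one at a time, and follow two conditional expectations: that of the learned distribution over models, and that of each model's generalization gap. Both are martingales with small steps, and the gap of the learner is their inner product at the final step. The product rule writes this inner product as one scalar martingale plus a sum of second-order terms, which is all that the proof requires.

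The result is the theorem of~\cite{loukas} in its general, non-realizable form, with fewer assumptions and one term removed. Sections~\ref{sec:single} and~\ref{sec:batched} give the statements. The appendix contains the complete proof, which cites nothing except the Azuma--Hoeffding inequality.

\section{Stability theory for \textit{in silico} screening}
\label{sec:single}

We first recall the setting of~\cite{loukas}, list the tools that we use, and state the bound for compounds selected one at a time.

\subsection{Problem definition}

An example is a pair $z=(x,y)\in\mathbb{X}\times[-1,1]$ with law $p$. The training set is $Z=(z_1,\dots,z_n)\sim p^n$, and $p_Z$ is its empirical measure. Models are functions $f:\mathbb{X}\to[-1,1]$ from a class $\F$. Throughout, the loss $l:[-1,1]^2\to[0,1]$ is $\lambda$-Lipschitz for the Euclidean norm, and
\[
  c=2\sqrt2\,\lambda .
\]
Given a selectivity parameter $\alpha\ge1$, the model picks a compound from $Z$ with probability $\pi_f(x)\propto\alpha+f(x)$. If all weights vanish, $\pi_f$ may be any distribution. The empirical risk and the empirical screening risk are
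\[
  r_1(f,p_Z)=\frac1n\sum_{z\in Z}l(f(x),y)
  \quad\text{and}\quad
  s_1(f,p_Z)=\sum_{z\in Z}\pi_f(x)\,l(f(x),y).
\]
Their expectations over $Z\sim p^n$, with $f$ held fixed, are denoted by $r_1(f,p)$ and $s_1(f,p)$.

\subsection{Ingredients of the proof}

\emph{Ingredient 1: Stable ensembles.} The learner maps $Z$ to a probability distribution $q_Z$ over $\F$. For a signed measure $Q$ and a bounded function $D$ on $\F$, we write $\ip{Q}{D}=\int D\,dQ$ and $\|Q\|_1=|Q|(\F)$. The latter is the $\ell_1$ norm when $\F$ is countable, and in general
\begin{equation}
  |\ip{Q}{D}|\le\|Q\|_1\,\|D\|_\infty .
  \label{eq:holder}
\end{equation}
Any risk of an ensemble $q$ is defined as the average of that risk over $f\sim q$. As usual, $Z\mapsto q_Z$ is assumed to be a probability kernel and $(f,x)\mapsto f(x)$ to be measurable.

\begin{definition}[Stability~\cite{loukas}]
Two training sets are \emph{neighbors} if they agree outside one position. The stability constant of a learner is $\beta=n\sup\|q_Z-q_{Z'}\|_1$, the supremum being over neighbors $Z,Z'$.
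\end{definition}

Loukas et al.\ call a learner $\beta$-stable when $\beta=o(\sqrt n)$. Our statements hold for every value of $\beta$.

\emph{Ingredient 2: The product rule.} For sequences $Q_i$ and $D_i$ with increments $\Delta Q_i=Q_i-Q_{i-1}$ and $\Delta D_i=D_i-D_{i-1}$, bilinearity gives
\begin{equation}
  \ip{Q_i}{D_i}-\ip{Q_{i-1}}{D_{i-1}}
  =\ip{\Delta Q_i}{D_{i-1}}+\ip{Q_{i-1}}{\Delta D_i}+\ip{\Delta Q_i}{\Delta D_i}.
  \label{eq:product}
\end{equation}

\emph{Ingredient 3: The Azuma--Hoeffding inequality~\cite{hoeffding,azuma}.} For $1\le i\le n$, let $\xi_i$ be a function of $z_1,\dots,z_i$ such that $\E[\xi_i\mid z_1,\dots,z_{i-1}]=0$ and $|\xi_i|\le b$. Then, for every $\eta\in(0,1)$,
\begin{equation}
  \sum_{i=1}^n\xi_i\le b\sqrt{2n\ln(1/\eta)}
  \quad\text{with probability at least }1-\eta .
  \label{eq:azuma}
\end{equation}

\subsection{Stability alone controls the screening risk}

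As in~\cite{loukas}, the bound involves the mean prediction of the ensemble and the absolute deviation of the average prediction on a fresh library $L\sim p^n$:
\[
  \favg(q,p)=\E_{f\sim q,\,z\sim p}[f(x)],
  \qquad
  \fdev(q,p)=\E_{f\sim q,\,L\sim p^n}\Big|\frac1n\sum_{z\in L}f(x)-\favg(q,p)\Big| .
\]
For a failure probability $\eta\in(0,1)$, we set
\begin{equation}
  \varepsilon=\frac{c+\beta}{\sqrt n}\Big(1+\sqrt{2\ln(1/\eta)}\Big).
  \label{eq:eps}
\end{equation}

\begin{theorem}
\label{thm:single}
Let $l:[-1,1]^2\to[0,1]$ be $\lambda$-Lipschitz and let the learner have stability constant $\beta$. With probability at least $1-\eta$ over $Z\sim p^n$,
\[
  s_1(q_Z,p)\le
  \frac{(\alpha+1)\big(r_1(q_Z,p_Z)+\varepsilon\big)+\frac12\fdev(q_Z,p)}{\alpha+\favg(q_Z,p)}
\]
for every $\alpha\ge1$ at which the denominator is nonzero.
\end{theorem}

This is the case $k=1$ of Theorem~\ref{thm:batched} below. The denominator vanishes only when $\alpha=1$ and $\favg(q_Z,p)=-1$, where the bound of~\cite{loukas} is vacuous too.

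\textbf{Practical implications.} The dependence on $\alpha$, $\favg$ and $\fdev$ is exactly the one found by Loukas et al., so their warning about greedy selection of rare positives carries over. The Lipschitz constant of the models and the geometry of the input space no longer have to be estimated.

\section{Does batching call for a separate argument?}
\label{sec:batched}

It does not. Section~\ref{sec:batchdef} defines the batched risks, Section~\ref{sec:cancel} isolates the property that makes the batch size irrelevant to the proof, and Section~\ref{sec:main} states the main theorem and compares it with the original.

\subsection{Batched risks}
\label{sec:batchdef}

Fix $1\le k\le n$. We write $S\subset_k Z$ for a batch formed by $k$ of the $n$ positions of $Z$, and $\bar f_S$ and $\bar y_S$ for the mean prediction and the mean label on $S$. A batch is selected with probability $\pi_f(S)\propto\alpha+\bar f_S$, again arbitrarily if all weights vanish. The empirical $k$-risk and screening $k$-risk are
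\[
  r_k(f,p_Z)=\binom nk^{-1}\sum_{S\subset_k Z}l(\bar f_S,\bar y_S)
  \quad\text{and}\quad
  s_k(f,p_Z)=\sum_{S\subset_k Z}\pi_f(S)\,l(\bar f_S,\bar y_S).
\]
The expected risks are $r_k(f,p)=\E_{L\sim p^n}[r_k(f,p_L)]$ and $s_k(f,p)=\E_{L\sim p^n}[s_k(f,p_L)]$, as in the proofs of~\cite{loukas}. One could instead normalize the policy over the whole population. Appendix~\ref{app:screening} covers that convention as well.

\subsection{The batch size cancels}
\label{sec:cancel}

As $k$ grows, an example belongs to proportionally more batches and has proportionally less influence on each. This cancellation was already observed in the proof of Lemma~1 of~\cite{loukas}.

\begin{property}
\label{prop:sens}
For every model $f$ and all neighbors $Z,Z'$, we have $|r_k(f,p_Z)-r_k(f,p_{Z'})|\le c/n$.
\end{property}

\subsection{One bound for every batch size}
\label{sec:main}

\begin{theorem}
\label{thm:batched}
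Let $l:[-1,1]^2\to[0,1]$ be $\lambda$-Lipschitz, let the learner have stability constant $\beta$, and fix $1\le k\le n$. With probability at least $1-\eta$ over $Z\sim p^n$,
\begin{equation}
  s_k(q_Z,p)\le
  \frac{(\alpha+1)\big(r_k(q_Z,p_Z)+\varepsilon\big)+\frac12\fdev(q_Z,p)}{\alpha+\favg(q_Z,p)}
  \label{eq:main}
\end{equation}
for every $\alpha\ge1$ at which the denominator is nonzero, where $\varepsilon$ is given by~\eqref{eq:eps}.
\end{theorem}

The proof is in Appendices~\ref{app:property}--\ref{app:screening}. We compare it with~\cite{loukas} in two respects.

\textit{The original theorem follows at full strength.} The general result of~\cite{loukas}, their Theorem~4, is inequality~\eqref{eq:main} with $\varepsilon$ replaced by
\[
  \varepsilon_k=\min_q\lambda\mu\,\E_Z\Big[\|q_Z-q\|_1\big((1-a_{k,n})W_1(p,p_Z)+a_{k,n}W_1(u,u_Z)\big)\Big]
  +O\Big(\frac{\lambda+\beta}{\sqrt n}\Big).
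\]
Here $\mu$ bounds the Lipschitz constants of the models, $W_1$ is the Wasserstein distance, $u$ and $u_Z$ are the input marginals of $p$ and $p_Z$, and $a_{k,n}=(1-1/k)/(1-1/n)\in[0,1]$. The first summand is nonnegative. Our $\varepsilon$ has the form of the second, including the $\sqrt{\ln(1/\eta)}$ dependence on the failure probability that the $O(\cdot)$ suppresses. Theorem~\ref{thm:batched} therefore implies their Theorem~4. Their Theorem~2 is the realizable case $r_k(q_Z,p_Z)=0$, and their Theorem~1 is the realizable case with $k=1$.

\textit{Most of the original steps are no longer needed.} The proof in~\cite{loukas} concentrates the gap around its mean and then estimates that mean twice. For $k=1$ it introduces a prior and applies Kantorovich--Rubinstein duality. For $k=n$ it uses an approximate Jensen inequality, a moment bound for the labels, and the prior and duality once more. An interpolation identity and a union bound join the two cases. A single application of~\eqref{eq:product} and~\eqref{eq:azuma} replaces all of these steps. Three assumptions go with them: that the models are Lipschitz, that the loss is a product of affine functions plus a constant, and that it satisfies the approximate Jensen inequality.

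\textbf{Practical implications.} The guarantee now covers, at every batch size, losses such as the absolute error $\frac12|\hat y-y|$. It depends on $k$ only through the training error $r_k(q_Z,p_Z)$, which can be estimated from the data at hand.

\section{Related work}

We describe below which parts of the argument are inherited and how it differs from the nearest alternatives.

\textbf{Generalization in screening.} The setting and the theorem are due to Loukas et al.~\cite{loukas}, whose proof is the only earlier one that we know. We keep two of their ideas and prove both in full. One is Property~\ref{prop:sens}. The other is the reduction from screening risk to ordinary risk in Lemma~\ref{lem:select}. They derive it by expanding the reciprocal of the policy's normalizer, whereas we multiply by the normalizer and bound a covariance.

\textbf{Adaptive data analysis.} The work closest to our Lemma~\ref{lem:gap} is that of Bassily et al.~\cite{bssu,bnsssu} on stable algorithms that output a low-sensitivity query. Their hybrid argument~\cite[Lemma~3.1]{bssu}, with sensitivity $c/n$ and privacy parameters $(0,\beta/(2n))$, bounds the \emph{mean} of our gap by $c\beta/n$. Lemma~\ref{lem:gap} could thus also be assembled from their result, the bounded-difference estimate for ensembles in~\cite{loukas}, and McDiarmid's inequality~\cite{mcdiarmid}, and we do not claim the inequality itself as new. Our contribution is to notice that it suffices for screening and to derive it in one step, with no ghost sample, no exchange of examples, and no separate treatment of mean and fluctuation. Jung et al.~\cite[Appendix~A.1]{jung} also analyze a low-sensitivity query through its Doob martingale. We pair that martingale with the one of the learned distribution. The cross terms that result are those of the classical martingale formula for a covariance, familiar from proofs of the Efron--Stein inequality~\cite{blm}.

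\textbf{Algorithmic stability.} Exponential generalization bounds from uniform stability were developed by Bousquet and Elisseeff~\cite{be} and extended to randomized learners in~\cite{eep}. For $k=1$ the ensemble loss is uniformly stable with constant $\beta/(2n)$, so this theory already bounds the unweighted gap, and later work sharpens its dependence on the stability constant~\cite{fv,bkz,nn}. Related bounds exist for losses on pairs~\cite{llk} and triples~\cite{triplet}. Futami and Fujisawa~\cite{ff} bound the expected gap of objectives that depend on a whole sample in terms of conditional mutual information. None of these results enters our proof.

\section{Limitations}

Like the original, our theorem assumes i.i.d.\ data and is informative only when $\beta$ is small compared with $\sqrt n$. This is a demanding condition: a deterministic learner whose output depends on its data has $\beta=2n$. The supplement of~\cite{loukas} also contains uniform-convergence bounds that do not assume stability. Those are separate statements, and we make no claim about their Wasserstein terms. Finally, an upper bound that does not depend on $k$ leaves room for the true gap to shrink with $k$, as it does in the experiments of~\cite{loukas}. We report no experiments of our own.

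\textbf{Broader impact.} This work simplifies the proof of an existing guarantee and introduces no new screening capability.

\section{Conclusion}

We proved the screening bound of Loukas et al.\ from the product rule, the Azuma--Hoeffding inequality and an elementary covariance estimate. The argument is the same for all batch sizes, and it shows that for stable learners the bound holds without any measure of model complexity.

\begin{thebibliography}{99}

\bibitem{loukas}
A.~Loukas, P.~Kessel, V.~Gligorijevic, and R.~Bonneau.
Generalization within \textit{in silico} screening.
arXiv:2307.09379, 2023.

\bibitem{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{azuma}
K.~Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19:357--367, 1967.

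\bibitem{bssu}
R.~Bassily, A.~Smith, T.~Steinke, and J.~Ullman.
More general queries and less generalization error in adaptive data analysis.
arXiv:1503.04843, 2015.

\bibitem{bnsssu}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
Algorithmic stability for adaptive data analysis.
In \emph{Symposium on Theory of Computing}, 2016. arXiv:1511.02513.

\bibitem{mcdiarmid}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem{jung}
C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld.
A new analysis of differential privacy's generalization guarantees.
arXiv:1909.03577, 2019.

\bibitem{blm}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem{be}
O.~Bousquet and A.~Elisseeff.
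Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{eep}
A.~Elisseeff, T.~Evgeniou, and M.~Pontil.
Stability of randomized learning algorithms.
\emph{Journal of Machine Learning Research}, 6:55--79, 2005.

\bibitem{fv}
V.~Feldman and J.~Vondr\'ak.
High probability generalization bounds for uniformly stable algorithms with nearly optimal rate.
In \emph{Conference on Learning Theory}, 2019.

\bibitem{bkz}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy.
Sharper bounds for uniformly stable algorithms.
In \emph{Conference on Learning Theory}, 2020.

\bibitem{nn}
T.~Nguyen-Cung and B.~T. Nguyen.
Logarithmic-free moment and generalization bounds for uniformly stable algorithms.
arXiv:2608.09870, 2026.

\bibitem{llk}
Y.~Lei, A.~Ledent, and M.~Kloft.
Sharper generalization bounds for pairwise learning.
In \emph{Advances in Neural Information Processing Systems}, 2020.

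\bibitem{triplet}
J.~Chen, H.~Chen, X.~Jiang, B.~Gu, W.~Li, T.~Gong, and F.~Zheng.
On the stability and generalization of triplet learning.
arXiv:2302.09815, 2023.

\bibitem{ff}
F.~Futami and M.~Fujisawa.
Information-theoretic generalization for set-input optimization-valued objectives.
arXiv:2611.10362, 2026.

\end{thebibliography}

\clearpage
\appendix

\section{Sensitivity of the $k$-risk}
\label{app:property}

\begin{proof}[Proof of Property~\ref{prop:sens}]
The replaced position belongs to a fraction $k/n$ of the batches. In each of them, $\bar f_S$ and $\bar y_S$ move by at most $2/k$, so the loss moves by at most $2\sqrt2\lambda/k=c/k$. The average over all batches thus moves by at most $(k/n)(c/k)=c/n$.
\end{proof}

\section{Generalization of the $k$-risk}
\label{app:gap}

\begin{lemma}
\label{lem:gap}
Under the assumptions of Theorem~\ref{thm:batched}, with probability at least $1-\eta$,
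\[
  r_k(q_Z,p)-r_k(q_Z,p_Z)\le(c+\beta)\sqrt{\frac{2\ln(1/\eta)}{n}}+\frac{c\beta}{n}.
\]
\end{lemma}

\begin{proof}
Write $\E_i$ for integration over $z_{i+1},\dots,z_n$, and define for $0\le i\le n$
\[
  Q_i=\E_i[q_Z]
  \quad\text{and}\quad
  D_i(f)=r_k(f,p)-\E_i[r_k(f,p_Z)].
\]
Then $\|Q_i\|_1=1$, $\|D_i\|_\infty\le1$ and $D_0=0$, and the gap to be bounded is $\ip{Q_n}{D_n}$. Since the examples are independent, $\Delta Q_i$ is an average of differences $q_Z-q_{Z'}$ over neighbors that agree outside position $i$, and $\Delta D_i(f)$ is the same average of $r_k(f,p_{Z'})-r_k(f,p_Z)$. Stability and Property~\ref{prop:sens} give
\[
  \|\Delta Q_i\|_1\le\beta/n
  \quad\text{and}\quad
  \|\Delta D_i\|_\infty\le c/n .
\]
Summing the product rule~\eqref{eq:product} over $i$,
\[
  \ip{Q_n}{D_n}
  =\sum_{i=1}^n\underbrace{\big(\ip{\Delta Q_i}{D_{i-1}}+\ip{Q_{i-1}}{\Delta D_i}\big)}_{\xi_i}
  +\sum_{i=1}^n\ip{\Delta Q_i}{\Delta D_i}.
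\]
By~\eqref{eq:holder}, the second sum is at most $c\beta/n$, and $|\xi_i|\le(c+\beta)/n$. Given $z_1,\dots,z_{i-1}$, the factors $Q_{i-1}$ and $D_{i-1}$ are fixed while $\Delta Q_i$ and $\Delta D_i$ have mean zero, so $\E_{i-1}[\xi_i]=0$. Inequality~\eqref{eq:azuma} with $b=(c+\beta)/n$ now bounds the first sum.
\end{proof}

\section{Screening}
\label{app:screening}

\subsection{From the $k$-risk to the screening $k$-risk}

\begin{lemma}
\label{lem:select}
For every distribution $q$ over $\F$ and every $\alpha\ge1$,
\[
  \big(\alpha+\favg(q,p)\big)\,s_k(q,p)\le(\alpha+1)\,r_k(q,p)+\tfrac12\fdev(q,p).
\]
\end{lemma}

\begin{proof}
Draw $f\sim q$ and $L\sim p^n$ independently, and put $m=\bar f_L$ and $s=s_k(f,p_L)\in[0,1]$. The weights $\alpha+\bar f_S$ lie in $[0,\alpha+1]$, and their average over $S\subset_k L$ is $\alpha+m$. Hence
\[
  (\alpha+m)\,s=\binom nk^{-1}\sum_{S\subset_k L}(\alpha+\bar f_S)\,l(\bar f_S,\bar y_S)\le(\alpha+1)\,r_k(f,p_L),
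\]
which also holds when all weights vanish. Since $\E[m]=\favg$ and $|s-\frac12|\le\frac12$,
\[
  (\alpha+\favg)\,\E[s]
  =\E[(\alpha+m)s]+\E\big[(\favg-m)(s-\tfrac12)\big]
  \le(\alpha+1)\,r_k(q,p)+\tfrac12\fdev . \qedhere
\]
\end{proof}

If the policy is normalized over the population, take instead $m=\E_{z\sim p}[f(x)]$ and let $s\in[0,1]$ be the population screening risk of $f$. Then $(\alpha+m)s=\E_{S\sim p^k}[(\alpha+\bar f_S)\,l(\bar f_S,\bar y_S)]\le(\alpha+1)\,r_k(f,p)$. Jensen's inequality gives $\E|m-\favg|\le\fdev$, so the last display remains valid.

\subsection{Combining the two estimates}

\begin{proof}[Proof of Theorems~\ref{thm:single} and~\ref{thm:batched}]
If $\beta\le\sqrt n$, then $c\beta/n\le c/\sqrt n$, and Lemma~\ref{lem:gap} gives $r_k(q_Z,p)\le r_k(q_Z,p_Z)+\varepsilon$ with probability at least $1-\eta$. If $\beta>\sqrt n$, this inequality always holds because $\varepsilon>1$. Insert it into Lemma~\ref{lem:select} with $q=q_Z$ and divide by $\alpha+\favg(q_Z,p)>0$.
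\end{proof}

\end{document}
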